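\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,etoolbox}
\AtEndEnvironment{proof}{\qed}

\newcommand{\One}{\mathbf{1}}
\newcommand{\Enr}[2]{\operatorname{enr}(#1,#2)}
\newcommand{\Fam}{\mathcal{F}}

\begin{document}

\title{Course Allocation with Credits and Time Slots: Tight Bounds on
  the Quota Changes Needed for Coalition Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hu and Plaxton recently showed that a course allocation instance may
have no coalition-stable assignment, even if every course is worth one
or two credits. We determine, up to a constant factor, how far the
course quotas must be moved to restore stability when the students'
credit limits and timetables are kept exact. Suppose that the credit
values are integers between $1$ and $k$ and that each course occupies
one time slot. We prove that changing each quota by $O(\sqrt{k})$
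always suffices, however many courses a student may take, and that a
change of $\Omega(\sqrt{k})$ can be necessary. Both bounds hold for
coalition, unitwise-coalition, first-coalition, and pair stability.
Finding suitable quotas together with a stable assignment is PPAD-hard,
even for $k=2$. When no two courses share a slot, we prove two further
results. For credit values one and two, a change of at most one seat
per course suffices, which is optimal. Moreover, the $O(\sqrt{k})$
bound extends to all rankings of schedules, additive or not, that
respect the improvements defining coalition stability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Course allocation, in the form studied by Rodr\'{i}guez and
Manlove~\cite{RM}, is a many-to-many version of the college admissions
problem~\cite{GS}. An instance has a set of students and a set of
courses. Each student strictly ranks her acceptable courses, each
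course strictly ranks its acceptable students, and acceptability is
mutual. A course $c$ has a positive integer credit value $w(c)$, a time
slot, and a nonnegative integer quota $q_c$. A student $s$ has a
positive integer credit limit $T_s$. A set $B$ of courses is a
\emph{schedule} for $s$ if it meets the following constraints.
\begin{enumerate}
\item Acceptability constraint. Every course in $B$ is acceptable to
  $s$.
\item Credit constraint. The total $w(B)=\sum_{c\in B}w(c)$ is at most
  $T_s$.
\item Timetable constraint. No two courses in $B$ have the same
  slot.\footnote{This is a special case of the downward-feasible
  constraints of~\cite{RM}.}
\end{enumerate}
We call an instance \emph{clash-free} if all of its courses have
different slots. Clash-free instances with unit quotas form the
\emph{Hospitals/Residents with Sizes} problem~\cite{MM}, with students
in the role of hospitals. Credit values in $\{1,2\}$ then correspond to
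single residents and inseparable couples.

An \emph{assignment} $\mu$ gives each student $s$ a schedule $\mu(s)$
so that the number $\Enr{\mu}{c}$ of students enrolled in any course
$c$ is at most $q_c$. The \emph{menu} of $s$ consists of each
acceptable course $c$ that enrolls fewer than $q_c$ students whom it
prefers to $s$. These are the courses that $s$ holds or could obtain. A
notion of stability specifies when one schedule \emph{improves}
another, and $\mu$ is stable if no student $s$ can improve $\mu(s)$
with a schedule contained in her menu. In the five notions below, taken
from~\cite{MM,RM,HP}, schedule $B'$ improves schedule $B$ if
$R=B'\setminus B$ is nonempty and the stated condition holds, where
$R'=B\setminus B'$.
\begin{itemize}
\item \emph{Pair stability.} The set $R$ has one course, which is
  preferred to all of $R'$.
\item \emph{First-coalition stability.} We have $w(R)\ge w(R')$, and
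  some course in $R$ is preferred to all of $R'$.
\item \emph{Unitwise-coalition stability.} We have $w(R)\ge w(R')$, and
  for each $i\le w(R')$ the $i$th best credit unit of $R$ is preferred
  to that of $R'$.
\item \emph{Coalition stability.} We have $w(R)\ge w(R')$, and every
  course in $R$ is preferred to all of $R'$.
\item \emph{Pair-size stability.} As for coalition stability, but with
  $|R|=1$.
\end{itemize}
Each notion implies the next. We also consider \emph{utility
stability}, in which each student has positive additive utilities for
her acceptable courses and any gain in utility is an improvement. If
her $i$th choice has utility $2^{-i}$, then every improvement listed
above is a gain in utility. Hence an existence theorem for utility
stability applies to all five notions.

Rodr\'{i}guez and Manlove proved that a pair-size-stable assignment
always exists, and they asked about coalition stability. Hu and
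Plaxton~\cite{HP} showed that a coalition-stable assignment can fail to
exist, and is NP-hard to find, even for inseparable couples. Thus only
the weakest of the five notions can be guaranteed. That notion allows a
student to be left in a large course although her favorite small
courses, which together would replace it, have free seats.

It is natural to ask what must be given up to obtain the stronger
notions. Credit limits and timetables are hard to bend, but a course
can often seat a few more or a few fewer students. We say that an
instance is \emph{$d$-solvable} for a given notion if it has a stable
assignment under some nonnegative integer quotas $q'$ with
$|q'_c-q_c|\le d$ for every course $c$. Throughout the paper, $k\ge2$
is an integer upper bound on the credit values. Our first two theorems
show that the worst-case value of $d$ is $\Theta(\sqrt{k})$ for each of
the four notions that can fail. It does not depend on the size of the
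market or on the number of courses in a schedule.

\begin{theorem}
\label{thm:upper}
Every instance is $16\sqrt{k}$-solvable for utility stability, and
hence for pair, first-coalition, unitwise-coalition, and coalition
stability.
\end{theorem}

\begin{theorem}
\label{thm:lower}
There is a constant $\alpha>0$ such that the following hold for all
sufficiently large $k$.
\begin{enumerate}
\item[(a)] Some instance with credit values in $\{1,2,k\}$ and at most
  two courses per slot is not $\alpha\sqrt{k}$-solvable for coalition
  stability.
\item[(b)] Some clash-free instance with credit values in $\{1,k\}$ is
  not $\alpha\sqrt{k}$-solvable for first-coalition stability.
\end{enumerate}
\end{theorem}

For clash-free instances we obtain a better bound when $k$ is small.
For $k=2$ it is one seat per course, and the counterexample of Hu and
Plaxton shows that this cannot be reduced to zero.

\begin{theorem}
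\label{thm:one}
Every clash-free instance is $(2k-3)$-solvable for utility stability,
and hence for the five notions listed above.
\end{theorem}

In the clash-free case we can also dispense with additivity. Apart from
agreeing with coalition improvements, the preferences in part~(a) below
may have arbitrary complementarities.

\begin{theorem}
\label{thm:general}
Consider a clash-free instance.
\begin{enumerate}
\item[(a)] Suppose that each student strictly ranks all of her
  schedules, placing $B'$ above $B$ whenever $B'$ improves $B$ in the
  sense of coalition stability. Then the instance is
  $20\sqrt{k}$-solvable for the notion in which every higher-ranked
  schedule is an improvement.
\item[(b)] If $\Delta$ is the ratio of the largest credit value to the
  smallest, then the instance is $18\sqrt{\Delta}$-solvable for pair
  stability.
\end{enumerate}
\end{theorem}

The changes can be given a single direction at the cost of a factor of
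two. If one of these theorems provides an integer bound $d$, then
applying it to the quotas $q_c+d$ gives $q_c\le q'_c\le q_c+2d$.
Similarly, closing the courses with $q_c\le d$ and applying it to the
quotas $q_c-d$ of the rest gives $q_c-2d\le q'_c\le q_c$.

Our existence proofs use a fixed point theorem. The last theorem
indicates that no efficient algorithm should be expected in general.

\begin{theorem}
\label{thm:ppad}
Fix an integer $d\ge22$. Consider instances with credit values in
$\{1,2\}$, credit limits at most $3$, and at most two courses per slot.
(They are $d$-solvable by Theorem~\ref{thm:upper}.) It is PPAD-hard to
find quotas $q'$ with $|q'_c-q_c|\le d$ for all $c$, together with a
coalition-stable assignment under $q'$.
\end{theorem}

Restoring stability by changing capacities is an established approach.
Dean, Goemans, and Immorlica~\cite{DGI} relax the capacity that is
consumed by items of different sizes, which in our setting is the
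credit limit. Nguyen and Vohra~\cite{NV18} keep the bundles intact and
show that a change of two posts per hospital suffices in a market with
couples. Cs\'{a}ji~\cite{C25} obtains a change of $\ell-1$ for
hypergraphs with edges of size at most $\ell$, and he has shown that
near-feasible stable matchings with couples are PPAD-hard to
find~\cite{C26}. The arguments of~\cite{NV18,C25} round whole bundles,
so their bounds grow with the bundle size. To our knowledge, no bound
independent of the credit limits was known for our problem, even for
credit values in $\{1,2\}$. Closest to our method is the work of Nguyen
and Vohra~\cite{NV24} on competitive equilibria, which bounds excess
demand by the edge lengths of the demand polytopes. Huang~\cite{Huang}
proves that stable matchings exist when the vectors by which demand can
change form a totally unimodular matrix.

Three ideas underlie our proofs. First, in a fractional solution
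described by cutoffs, each course is partly available to at most one
student, and we charge that student an artificial price. Her demand is
then the set of optima of a knapsack problem, and any two optima differ
by independent exchanges of $O(k)$ courses each. We round these
exchanges instead of whole schedules. The prices can be discarded at
the end, because a student who declines a priced course can be denied
it. Second, for non-additive preferences we replace the prices with
random menus, correlated so that the point at which a student runs out
of credits hardly varies. Third, for the lower bound we need gadgets
that work even though every course can absorb $d$ students. We show
that timetable clashes and coalitions together yield an amplifier that
makes up for these losses. Like Hu and Plaxton, we assemble the gadgets
from smaller modules.

\section{Preliminaries}
\label{sec:prelim}

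We write $A_s$ for the set of courses acceptable to $s$, $\One_B$ for
the indicator vector of a set $B$, and $\oplus$ for symmetric
difference. Fix a notion of stability. A schedule $B\subseteq M$ is
\emph{undominated in $M$} if no schedule contained in $M$ improves it.
In that case $B$ is also undominated in every set between $B$ and $M$.

We think of a vector $x\in[0,1]^{A_s}$ as giving the extent to which
each course is available to $s$. A schedule $B$ is
\emph{$x$-admissible} if $B\subseteq\{c\mid x_c>0\}$ and $B$ is
undominated in $B\cup\{c\mid x_c=1\}$. A \emph{demand rule} for $s$ is
a correspondence $\Phi_s$ with a closed graph that maps each $x$ to a
nonempty convex set of probability distributions on $x$-admissible
schedules.

Let $L_c$ be the length of the preference list of course $c$. A
\emph{cutoff vector} is a point $t\in\prod_c[0,L_c]$. It defines a
vector $x^s(t)\in[0,1]^{A_s}$ for each student $s$: if $s$ is the $i$th
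choice of $c$, then
\[
x^s_c(t)=\min\{1,\max\{0,\,t_c-i+1\}\}.
\]
For each $c$, at most one of these numbers is fractional. The next
lemma is a standard fixed point argument of the kind used for large
markets~\cite{AL,CKK}.

\begin{lemma}
\label{lem:cutoffs}
Given a demand rule for each student, there are a cutoff vector $t$ and
distributions $\lambda_s\in\Phi_s(x^s(t))$ such that the expected
enrollment $e_c=\sum_s\Pr_{B\sim\lambda_s}(c\in B)$ of each course $c$
is at most $q_c$, with equality if $t_c<L_c$.
\end{lemma}
\begin{proof}
Consider the compact convex set of pairs $(t,\lambda)$, where $\lambda$
lists a distribution on schedules for each student. Map $(t,\lambda)$
to $\{t'\}\times\prod_s\Phi_s(x^s(t))$, where $t'_c$ is the point of
$[0,L_c]$ nearest to $t_c+q_c-e_c$. Kakutani's theorem gives a fixed
point. At this point $e_c<q_c$ implies $t_c=L_c$. If $e_c>q_c$, then
$t_c=0$, so admissibility gives $e_c=0$, a contradiction.
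\end{proof}

\begin{lemma}
\label{lem:transfer}
Let $t$ and $e$ be as in Lemma~\ref{lem:cutoffs}, and let $\mu(s)$ be
any $x^s(t)$-admissible schedule for each student $s$. Then $\mu$ is a
stable assignment under quotas $q'$ that satisfy
$|q'_c-q_c|\le|\Enr{\mu}{c}-e_c|$ for all $c$.
\end{lemma}
\begin{proof}
Put $q'_c=\Enr{\mu}{c}$ if $t_c<L_c$, and
$q'_c=\max\{q_c,\Enr{\mu}{c}\}$ otherwise. The stated inequality
follows from Lemma~\ref{lem:cutoffs}, and $\mu$ respects $q'$.

Let $c$ be in the menu of $s$ under $q'$ but not in $\mu(s)$. By
admissibility, it suffices to show that $x^s_c(t)=1$. This is clear if
$t_c=L_c$. Otherwise $c$ is full, so it enrolls a student $s'$ whom it
ranks below $s$. Then $x^{s'}_c(t)>0$, which implies $x^s_c(t)=1$.
\end{proof}

The square roots in our upper bounds come from the recent proof of the
Koml\'{o}s conjecture by Guo, Fang, and Lu~\cite[Theorem~1.1]{GFL}; see
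also~\cite{KL}. Let $K$ denote $3\sqrt{2\pi}$, which is less than
$7.52$.

\begin{theorem}[Guo, Fang, and Lu]
\label{thm:komlos}
For any finite family of vectors $g_i\in\mathbb{R}^m$ with
$\|g_i\|_2\le1$, there are signs $\varepsilon_i\in\{-1,1\}$ such that
$\|\sum_i\varepsilon_ig_i\|_\infty<K$.
\end{theorem}

Using the Beck--Fiala theorem~\cite{BF} in its place gives $O(k)$ and
$O(\Delta)$ in Theorems~\ref{thm:upper} and~\ref{thm:general}, which is
still independent of the credit limits. Theorem~\ref{thm:one} does not
rely on Theorem~\ref{thm:komlos}.

\section{Building Blocks}
\label{sec:blocks}

In this section, we show that any two schedules differ by short
exchanges, we give a demand rule that inherits this property, and we
show how to round distributions that have it.

\subsection{Short Exchanges}

A family $\Fam$ of sets is \emph{$\ell$-exchangeable} if, for any
$B,B'\in\Fam$, the set $B\oplus B'$ can be partitioned into
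\emph{blocks} of size at most $\ell$ so that $B\oplus Z\in\Fam$ for
every union $Z$ of blocks. The \emph{vector} of a block $Z$ is
$g_Z=\One_{B'\cap Z}-\One_{B\cap Z}$. The block is \emph{balanced} if
$w(B'\cap Z)=w(B\cap Z)$. The next proof includes the classical bound
on the length of a minimal zero-sum sequence (see~\cite{DGS}).

\begin{lemma}
\label{lem:exchange}
The schedules of a student form a $(4k-2)$-exchangeable family. In a
clash-free instance they form a $(2k-1)$-exchangeable family in which
every block of size $2k-1$ is balanced.
\end{lemma}
\begin{proof}
Let $B$ and $B'$ be schedules. Divide $B\oplus B'$ into \emph{moves}: a
course of $B\setminus B'$ and a course of $B'\setminus B$ with the same
slot form one move, and each remaining course is a move by itself.
Applying any set of moves to $B$ preserves the timetable constraint.
The \emph{value} of a move is the change that it makes to the number of
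credits, an integer in $[-k,k]$. Add $|w(B')-w(B)|$ empty moves, all of
value $1$ or all of value $-1$, so that the values sum to zero.
Partition the moves into minimal nonempty groups of total value zero.

We claim that each group has at most $2k-1$ moves. If it has a move of
value $0$, or moves of both values $k$ and $-k$, then by minimality it
has at most two moves. Otherwise we may assume by symmetry that $-k$
does not occur. List the moves of the group, taking a positive one
whenever the running sum is at most $0$ and a negative one otherwise.
This is possible because the total is zero. The running sum stays in
$[2-k,k]$. By minimality, the sums that precede the individual moves
are distinct, and the claim follows.

Let each block consist of the courses in one group. The change in
credits caused by a union of blocks is the negative of the total value
of the empty moves in those groups. It therefore lies between $0$ and
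$w(B')-w(B)$, so the credit constraint is preserved. A move has at most
two courses, and at most one in a clash-free instance. In the latter
case, a block of size $2k-1$ comes from a group with no empty move, so
it is balanced.
\end{proof}

\begin{lemma}
\label{lem:face}
If $\Fam$ is $\ell$-exchangeable, then the members of $\Fam$ that
maximize a given additive function $v$ form an $\ell$-exchangeable
family, with the same blocks.
\end{lemma}
\begin{proof}
Let $B$ and $B'$ be maximizers, let $Z$ be a union of blocks, and let
$Z'$ be the union of the other blocks. Both $B\oplus Z$ and
$B\oplus Z'$ belong to $\Fam$, and
$v(B\oplus Z)+v(B\oplus Z')=v(B)+v(B')$. Hence both are maximizers.
\end{proof}

\subsection{Priced Demand}

Let student $s$ have additive utilities $u$, and let $\Lambda$ exceed
$u(c)$ for all $c\in A_s$. Given $x\in[0,1]^{A_s}$, set the price of
$c$ to $\pi(c)=\Lambda(1-x_c)$. Let $\Fam_s(x)$ be the family of
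schedules that maximize $u(B)-\pi(B)$.

\begin{lemma}
\label{lem:price}
Under utility stability, every member of $\Fam_s(x)$ is $x$-admissible,
and mapping $x$ to the set of all distributions on $\Fam_s(x)$ defines
a demand rule.
\end{lemma}
\begin{proof}
Let $B\in\Fam_s(x)$. Dropping a course with $x_c=0$ would increase
$u-\pi$, so $B$ has no such course. Let $B'$ be a schedule contained in
$B\cup\{c\mid x_c=1\}$. The courses in $B'\setminus B$ are free, so
$\pi(B')\le\pi(B)$. Hence
\[
u(B')\le u(B)-\pi(B)+\pi(B')\le u(B),
\]
and $B$ is $x$-admissible. The set of distributions on $\Fam_s(x)$ is
nonempty and convex. The graph is closed because there are finitely
many schedules and the prices are continuous in $x$.
\end{proof}

\subsection{Rounding}

We apply the halving method of Lov\'{a}sz, Spencer, and
Vesztergombi~\cite{LSV} to the blocks.

\begin{lemma}
\label{lem:round}
For each student $s$, let $\lambda_s$ be a distribution on an
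$\ell$-exchangeable family $\Fam_s$ of sets of courses, and let
$e=\sum_s\mathbb{E}_{B\sim\lambda_s}\One_B$. Then there are sets
$B_s\in\Fam_s$ such that
$\|\sum_s\One_{B_s}-e\|_\infty\le K\sqrt{\ell}$.
\end{lemma}
\begin{proof}
There are finitely many ways to choose the sets $B_s$, so by a limiting
argument we may assume that each $\lambda_s$ is uniform on a multiset
of $2^j$ members of $\Fam_s$. If $j\ge1$, split each multiset into
pairs. For a pair $B,B'$ and any signs $\varepsilon_Z$ on its blocks,
the vector
\[
\frac{\One_B+\One_{B'}}{2}+\frac12\sum_Z\varepsilon_Zg_Z
\]
is the indicator of a member of $\Fam_s$. Replace the pair by this
member, with probability $2^{1-j}$. Each $g_Z$ has Euclidean norm at
most $\sqrt{\ell}$. By Theorem~\ref{thm:komlos}, applied to the blocks
of all pairs of all students at once, we can choose the signs so that
each coordinate of $e$ changes by at most $2^{-j}K\sqrt{\ell}$. Repeat
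with $j-1,\ldots,1$ in place of $j$. The total change is at most
$K\sqrt{\ell}$.
\end{proof}

\section{Upper Bounds}
\label{sec:upper}

In Sections~\ref{sec:slots} and~\ref{sec:clash-free}, let $t$,
$\lambda_s$, and $e$ be given by Lemma~\ref{lem:cutoffs} for the demand
rules of Lemma~\ref{lem:price}, and let $\Fam_s$ denote
$\Fam_s(x^s(t))$.

\subsection{General Instances}
\label{sec:slots}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:exchange} and~\ref{lem:face}, each $\Fam_s$ is
$(4k-2)$-exchangeable. Lemma~\ref{lem:round} gives schedules
$\mu(s)\in\Fam_s$ with $|\Enr{\mu}{c}-e_c|\le K\sqrt{4k-2}<16\sqrt{k}$
for all $c$. These schedules are admissible by Lemma~\ref{lem:price},
so Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Clash-Free Instances}
\label{sec:clash-free}

Here we use iterative rounding within the faces of the demand
polytopes, in the manner of~\cite{BF,NV24}. A direct count gives
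$2k-2$. We save one more seat because the longest exchanges conserve
credits.

\begin{proof}[of Theorem~\ref{thm:one}]
Let $\ell=2k-1$. For each student $s$ we maintain a point $y^s$ in the
convex hull of $\{\One_B\mid B\in\Fam_s\}$, initially the mean of
$\lambda_s$. Let $Q_s$ be the face of this polytope whose relative
interior contains $y^s$, let $V_s$ be the linear space parallel to
$Q_s$, and let $\rho=\sum_s\dim V_s$. Call a pair $(s,c)$
\emph{fractional} if $0<y^s_c<1$. This holds if and only if some vector
in $V_s$ is nonzero at $c$. Call a course \emph{active} if it belongs
to at least $\ell$ fractional pairs.

We claim that if $\rho>0$, then there are vectors $\delta^s\in V_s$,
not all zero, with
\begin{equation}
\label{eq:active}
\sum_s\delta^s_c=0\quad\text{for every active course $c$.}
\end{equation}
By Lemma~\ref{lem:face}, the vertices of $Q_s$ form an
$\ell$-exchangeable family with the blocks of
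Lemma~\ref{lem:exchange}. Thus the difference of two vertices is a sum
of block vectors that lie in $V_s$, and $V_s$ has a basis of block
vectors. It follows that there are at most $\ell\rho$ fractional pairs,
and hence at most $\rho$ active courses. If there are fewer than
$\rho$, the claim holds by counting dimensions. If there are exactly
$\rho$, then every fractional pair involves an active course, and every
basis vector comes from a block of size $\ell$. These blocks are
balanced. Therefore
\[
\sum_{c\text{ active}}w(c)\sum_s\delta^s_c=0
\]
for all choices of $\delta^s\in V_s$. The $\rho$
equations~\eqref{eq:active} are thus dependent, and the claim holds in
this case too.

While $\rho>0$, move the points $y^s$ simultaneously along such vectors
$\delta^s$ until one of them reaches the boundary of its face. Each
step decreases $\rho$, so we end with $y^s=\One_{\mu(s)}$ for schedules
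$\mu(s)\in\Fam_s$. Integral coordinates never change. At the first time
that a course $c$ is not active, we still have $\sum_sy^s_c=e_c$, and
at most $\ell-1$ terms of this sum are fractional. Each of them ends at
a distance less than $1$ from its current value. Hence
$|\Enr{\mu}{c}-e_c|<2k-2$. Since quotas are integers,
Lemma~\ref{lem:transfer} gives $|q'_c-q_c|\le2k-3$.
\end{proof}

\subsection{Non-Additive Preferences}
\label{sec:general}

In this section the instance is clash-free, $W$ is its largest credit
value, and $\Delta$ is the ratio of $W$ to the smallest credit value.
For a student $s$ and a set $M\subseteq A_s$, let $P(M)$ be the longest
prefix of $M$, in her order of preference, that has at most $T_s$
credits. We first show that coalition stability keeps a schedule near
this prefix. The argument resembles the proximity bound for knapsack
problems in~\cite{EW}.

\begin{lemma}
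\label{lem:prefix}
If $B$ is undominated in $M$ under coalition stability, then
$|B\oplus P(M)|\le2k-1$.
\end{lemma}
\begin{proof}
Let $P=P(M)$. No course of $M$ can be added to $B$. Thus $B=P$ if
$P=M$, and otherwise both $T_s-w(B)$ and $T_s-w(P)$ lie in $[0,k-1]$.
Transform $B$ into $P$ one course at a time, and let $z$ be $T_s$ minus
the current number of credits. Add a course of $P\setminus B$ if
$z\ge0$ and one remains; otherwise drop a course of $B\setminus P$. The
final value of $z$ lies in $[0,k-1]$, so a drop is possible whenever
$z<0$, and $z$ stays in $[-k,k-1]$.

Suppose that a value of $z$ repeats. The steps in between add a
nonempty set $R\subseteq P\setminus B$ and drop a set
$R'\subseteq B\setminus P$ with $w(R)=w(R')$. Every course of $R$ is
preferred to every course of $R'$, so $(B\setminus R')\cup R$ improves
$B$, a contradiction. Hence there are at most $2k-1$ steps.
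\end{proof}

\begin{lemma}
\label{lem:menus}
Fix any notion of stability. Suppose that for each student $s$ and each
$M\subseteq A_s$, some schedule $B(M)$ is undominated in $M$ and
satisfies $|B(M)\oplus P(M)|\le h$. Then the instance is $d$-solvable
for $d=K\sqrt{2h+2\Delta+1}+1$.
\end{lemma}
\begin{proof}
Fix a student $s$ with preference list $c_1,\ldots,c_m$, and let
$C_j=\{c_1,\ldots,c_j\}$. A set $M\subseteq A_s$ is \emph{close} to
$x\in[0,1]^{A_s}$ if
\[
\Bigl|w(M\cap C_j)-\sum_{c\in C_j}w(c)x_c\Bigr|\le W
\quad\text{for all $j$.}
\]
Let $\Phi_s(x)$ consist of the distributions of $B(M)$, where $M$
ranges over the random sets that are always close to $x$ and satisfy
$\mathbb{E}\One_M=x$.

Claim~1: $\Phi_s$ is a demand rule. The conditions on the distribution
of $M$ are convex for fixed $x$, and they are preserved when $x$ and
the distribution converge together. Thus $\Phi_s$ has convex values and
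a compact graph. Since
$\{c\mid x_c=1\}\subseteq M\subseteq\{c\mid x_c>0\}$, the schedule
$B(M)$ is $x$-admissible. To see that $\Phi_s(x)$ is nonempty, we use
pairwise dependent rounding (see~\cite{Srinivasan}). Start from $x$.
While there are two fractional coordinates, take the first two in the
list and change them randomly so that one becomes integral, keeping
both in $[0,1]$ and preserving their expectations and their
credit-weighted sum. If one fractional coordinate remains, round it
randomly, preserving its expectation. The weighted sum over $C_j$ is
unchanged as long as $C_j$ has two fractional coordinates, and
afterwards at most one coordinate of $C_j$ can change. Hence the
resulting set is close to $x$.

Claim~2: If $B(M)$ and $B(M')$ arise from the same random set, then
they differ in at most $2h+2\Delta+1$ courses $c$ with
$x_c\in\{0,1\}$. The sets $M$ and $M'$ agree on all such courses. Let
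$j$ be the least index with $w(M\cap C_j)>T_s$, or $m+1$ if there is
none. Define $j'$ likewise for $M'$, and assume that $j\le j'$. A
course with integral $x_c$ on which $P(M)$ and $P(M')$ differ belongs
to $M'\cap\{c_j,\ldots,c_{j'-1}\}$. If $j<j'$, then closeness gives
$w(M'\cap C_j)>T_s-2W$, whereas $w(M'\cap C_{j'-1})\le T_s$. So there
are at most $2\Delta$ such courses besides $c_j$. The claim now follows
from the hypothesis on $h$.

Apply Lemma~\ref{lem:cutoffs} to these demand rules. For each student
$s$, delete the courses with fractional $x^s_c(t)$ from the schedules
in the support of $\lambda_s$. By Claim~2, the resulting family is
$(2h+2\Delta+1)$-exchangeable, with a single block for each pair of
sets. Use Lemma~\ref{lem:round} to select one member for each student,
and let $\mu(s)$ be a schedule in the support of $\lambda_s$ from which
that member was obtained. Each course was deleted for at most one
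student, so $|\Enr{\mu}{c}-e_c|\le d$. Lemma~\ref{lem:transfer}
completes the proof.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:general}]
For~(a), let $B(M)$ be the highest-ranked schedule contained in $M$. By
Lemma~\ref{lem:prefix} we may take $h=2k-1$. Since $\Delta\le k$,
Lemma~\ref{lem:menus} gives $d\le K\sqrt{6k}+1\le20\sqrt{k}$.

For~(b), form $B(M)$ by scanning $M$ in order of preference and taking
each course that fits. This schedule is undominated under pair
stability. It contains $P(M)$, and its other courses have fewer than
$W$ credits in total. Thus we may take $h=\Delta$, which gives
$d\le K\sqrt{5\Delta}+1\le18\sqrt{\Delta}$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Fix an integer $d\ge1$. We build three gadgets that tolerate quota
changes of up to $d$, and then use them to prove
Theorems~\ref{thm:lower} and~\ref{thm:ppad}. All statements about menus
and enrollments in this section refer to an arbitrary coalition-stable
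assignment under quotas $q'$ that are within $d$ of the specified
quotas. Each course has a slot of its own unless we say otherwise.

\subsection{Threshold Gadget}

A \emph{threshold course} $c$ has $m$ \emph{writers}, $m'$
\emph{readers}, and an integer threshold $\theta\in[0,m]$. It also has
$m+2d-\theta$ \emph{dummy} students, who have credit limit $w(c)$ and
find only $c$ acceptable. Its quota is $m+d$, and it ranks the writers
first, the dummies next, and the readers last. We call $c$ \emph{open}
if it is in the menu of every reader, and \emph{closed} if it is in the
menu of no reader.

\begin{lemma}
\label{lem:threshold}
A threshold course is in the menu of each of its writers. It is closed
if at least $\theta$ writers are enrolled, and open if at most
$\theta-2d-m'$ writers are enrolled.
\end{lemma}
\begin{proof}
We have $m\le q'_c\le m+2d$, and fewer than $m$ students precede any
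writer. This proves the first assertion. Let $z$ writers be enrolled.
If $c$ is in the menu of a reader, then it is in the menu of every
dummy, so all dummies are enrolled. Then $z+m+2d-\theta<q'_c$, which
gives $z<\theta$. If $z\le\theta-2d-m'$, then at most
$z+(m+2d-\theta)+(m'-1)<m$ enrolled students precede any reader, so $c$
is open.
\end{proof}

A \emph{wire} is a threshold course with $\theta=m$ and $m'\le m-2d$.
It is closed if all of its writers enroll, and open if none does. A
\emph{sink} is a threshold course with $\theta=m$ and no readers.

\subsection{Inverter Gadget}

An \emph{inverter} has integer parameters $r\ge2$ and $p\ge1$. It is
attached to three threshold courses: an \emph{input} $a$ and an
\emph{echo} $b$, each of two credits, and an \emph{output} $o$ of $r$
credits. It has one-credit wires $f,f_1,\ldots,f_r$ of its own, and $f$
has the same slot as $b$. Its students are listed in
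Table~\ref{tab:inverter}. Each of these wires has exactly $2d$ more
writers than readers. We say that the input is \emph{on} if $a$ is in
the menu of every sender, and \emph{off} if it is in the menu of no
sender.

\begin{table}
\centering
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}l@{\quad}l@{\quad}l}
\toprule
students & number & limit & preferences & readers of & writers of\\
\midrule
senders & $r(p+2d)+2d$ & $3$ & $a,\ b,\ f$ & $a$ & $b,\ f$\\
$i$-relays & $p+2d$ & $1$ & $f,\ f_i$ & $f$ & $f_i$\\
collectors & $p$ & $r$ & $f_1,\ldots,f_r,\ o$ & $f_1,\ldots,f_r$ & $o$\\
\bottomrule\\
\end{tabular}
\caption{The students of an inverter, apart from dummies. There is one
  group of $i$-relays for each $i$ in $\{1,\ldots,r\}$. Each list
  starts with the best course.}
\label{tab:inverter}
\end{table}

\begin{lemma}
\label{lem:inverter}
If the input is on, then no sender takes $b$ and every collector takes
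$o$. If it is off, then every sender takes $b$ and no collector takes
$o$.
\end{lemma}
\begin{proof}
The schedules of a sender are $\emptyset$, $\{f\}$, $\{b\}$, $\{a\}$,
and $\{a,f\}$, and each improves the preceding one. By
Lemma~\ref{lem:threshold}, her menu contains $b$ and $f$.

Suppose that the input is on. Then every sender takes $\{a,f\}$, so $f$
is closed. Every $i$-relay therefore takes $f_i$, so each $f_i$ is
closed. Hence every collector takes $o$.

Suppose that the input is off. Then every sender takes $\{b\}$, so $f$
is open. Every relay takes $f$, so each $f_i$ is open. The schedule
$\{f_1,\ldots,f_r\}$ improves $\{o\}$ and each of its own proper
subsets. Hence every collector takes this schedule.
\end{proof}

\subsection{Negation Gadget}

An inverter has fewer collectors than senders. We now use the echo to
let a small group of students control an arbitrarily large one. Let
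$\omega=30d+16$.

\begin{lemma}
\label{lem:negation}
For all $r\ge2$ and $p\ge1$ there is a \emph{negation gadget} with
$\omega$ input students, who are readers of a given two-credit
threshold course $a$, and $p$ output students, who are writers of a
given $r$-credit threshold course $o$, with the following property. If
$a$ is in the menu of every input student, then all output students
take $o$. If $a$ is in the menu of no input student, then none of them
does. The gadget has size polynomial in $d$, $p$, and $r$. Its other
courses have one or two credits, its credit limits are at most
$\max\{3,r\}$, and it has at most two courses per slot.
\end{lemma}
\begin{proof}
For $j\ge2d+4$, we build an \emph{amplifier of order $j$} from two
inverters with $r=2$. The first has $2j+8d$ collectors, and hence
$4j+22d$ senders. Its input is the input of the amplifier, its echo is
a new wire $b$, and its output is a new wire $a'$. The second has $j$
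collectors, and hence $2j+6d$ senders, which is the number of readers
that $a'$ can have. Its input is $a'$, its echo is a new sink, and its
output is $b$. Thus the writers of $b$ are the senders of the first
inverter and the collectors of the second.

We apply Lemma~\ref{lem:inverter} to each inverter in turn. If the
input of the amplifier is on, then $a'$ is closed and no writer takes
$b$, so $b$ is open. If the input is off, then $a'$ is open and every
writer takes $b$, so $b$ is closed.

The wire $b$ has $5j+22d$ writers, so it can have
$5j+20d\ge4(j+1)+22d$ readers. It can therefore serve as the input of
an amplifier of order $j+1$. Attach an amplifier of order $2d+4$ to
$a$; its first inverter has $\omega$ senders. Follow it by amplifiers
of orders $2d+5,2d+6,\ldots$ until the last wire can have $r(p+2d)+2d$
readers. Make this wire the input of an inverter with parameters $r$
and $p$, whose echo is a new sink and whose output is $o$. The last
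wire is open if the first input is on, and closed if it is off, so
Lemma~\ref{lem:inverter} gives the stated property. The remaining
assertions are immediate from the construction.
\end{proof}

\subsection{Unstable Instances}

We connect the gadgets according to a random tournament. A similar use
of discrepancy to rule out approximate pure equilibria appears in the
work of Azrieli and Shmaya~\cite{AS}. Let $[n]=\{1,\ldots,n\}$.

\begin{lemma}
\label{lem:tournament}
Let $n$ be sufficiently large and let $D=\sqrt{n}/2000$. There are sets
$N_i\subseteq[n]\setminus\{i\}$, for $i\in[n]$, such that for every
$Y\subseteq[n]$, either some $i\in Y$ has $|N_i\cap Y|>|N_i|/2+D$, or
some $i\notin Y$ has $|N_i\cap Y|<|N_i|/2-D$.
\end{lemma}
\begin{proof}
Let $G$ be a random $n\times n$ matrix with zero diagonal in which,
independently for each $i<j$, the pair $(G_{ij},G_{ji})$ is equally
likely to be $(2,0)$ or $(0,2)$. Let $m=\lfloor n/2\rfloor$ and
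$\eta=\sqrt{n}/100$, and fix $y\in\{-1,1\}^n$. For $i\le m$,
conditional on the first $i-1$ rows, the integer $(Gy)_i$ is a constant
plus a sum of $n-i\ge m$ independent random signs. It takes any given
value with probability at most $1/\sqrt{m}$. So the conditional
expectation of $\exp(-|(Gy)_i|/\eta)$ is at most
$(1+2\eta)/\sqrt{m}\le1/30$. Markov's inequality gives
\[
\Pr(\|Gy\|_1\le\eta m)\le\exp(m)\cdot30^{-m}<2^{-n}.
\]
Hence we can fix $G$ so that $\|Gy\|_1>\eta m$ for all $y$.

For any $y$, we have $\sum_iy_i(Gy)_i=(\sum_iy_i)^2-n\ge-n$. The
positive terms of this sum therefore total more than $(\eta m-n)/2$,
and one of them exceeds $\sqrt{n}/500$. Let $N_i=\{j\mid G_{ij}=2\}$
and $Y=\{j\mid y_j=1\}$. Since $(Gy)_i=4|N_i\cap Y|-2|N_i|$, the lemma
follows.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $n=\lfloor k/2\rfloor$, take $D$ and the sets $N_i$ from
Lemma~\ref{lem:tournament}, and let $d=\lfloor\alpha\sqrt{k}\rfloor$.
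For a sufficiently small constant $\alpha$ and large $k$, we have
$d\ge1$ and $D\ge2d+\omega$.

Both instances have students $s_1,\ldots,s_n$ with credit limit $k$,
and threshold courses $c_1,\ldots,c_n$. Course $c_i$ has writers
$\{s_j\mid j\in N_i\}$, threshold $\lceil|N_i|/2\rceil$, and at most
$\omega$ readers. Let $U_j=\{c_i\mid j\in N_i\}$. In each instance, a
stable assignment under quotas within $d$ of the specified ones will
determine a set $Y\subseteq[n]$ with two properties.
\begin{enumerate}
\item Student $s_j$ takes all of $U_j$ if $j\in Y$, and none of $U_j$
  otherwise.
\item If $c_i$ is open then $i\in Y$, and if $c_i$ is closed then
  $i\notin Y$.
\end{enumerate}
No such set exists. Indeed, by the first property, exactly
$|N_i\cap Y|$ writers take $c_i$. By Lemmas~\ref{lem:tournament}
and~\ref{lem:threshold}, either $c_i$ is closed for some $i\in Y$ or
$c_i$ is open for some $i\notin Y$. This contradicts the second
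property. It remains to complete the two instances.

For~(a), give each $c_i$ two credits. Let $o_i$ be a $k$-credit wire
with $2d+1$ writers and the single reader $s_i$. Join $c_i$ to $o_i$ by
a negation gadget with $r=k$ and $p=2d+1$. Student $s_i$ ranks $o_i$
first, followed by $U_i$. Let $Y$ be the set of all $i$ for which $o_i$
is closed. Since $w(U_i)\le k$, the schedule $\{o_i\}$ improves every
subset of $U_i$. So $s_i$ takes $U_i$ if $i\in Y$ and takes $\{o_i\}$
otherwise, which is the first property. The second follows from
Lemma~\ref{lem:negation}.

For~(b), give each $c_i$ one credit and the single reader $s_i$. Let
$o_i$ be a $k$-credit sink with the single writer $s_i$. Extend $U_i$
to a set $U'_i$ of $k-1$ courses by adding one-credit sinks with the
single writer $s_i$. Student $s_i$ ranks $c_i$ first and $o_i$ second,
followed by $U'_i$. This instance is clash-free. A
first-coalition-stable assignment is coalition-stable, so
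Lemma~\ref{lem:threshold} applies to it. Let $Y$ be the set of all $i$
for which $c_i$ is open; the second property is then immediate. If
$i\notin Y$, then $s_i$ takes $\{o_i\}$, which improves every subset of
$U'_i$. If $i\in Y$, then $s_i$ takes $\{c_i\}\cup U'_i$, which under
first-coalition stability improves $\{o_i\}$ and each of its own proper
subsets. This gives the first property.
\end{proof}

\subsection{PPAD-Hardness}

We reduce from \textsc{Pure-Circuit}, which Deligkas et
al.~\cite{DFHM} proved to be PPAD-complete. An instance has a set of
nodes and a set of gates. The nodes of a gate are distinct, and each
node is an output of exactly one gate. The task is to give each node a
value in $\{0,1,\bot\}$ so that every gate is satisfied. A NOR gate has
two inputs and one output. Its output must be $0$ if some input is $1$,
and must be $1$ if both inputs are $0$. A PURIFY gate has one input and
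two outputs. At least one output must lie in $\{0,1\}$, and if the
input lies in $\{0,1\}$ then both outputs must equal it.

\begin{proof}[of Theorem~\ref{thm:ppad}]
For each gate $g$, create a two-credit threshold course $c_g$. Each
output node $v$ of $g$ is represented by a group of readers that are
consecutive on the list of $c_g$. This group has one student with
credit limit $2$ who finds only $c_g$ acceptable, and $\omega$ further
students for each gate that has $v$ as an input. The latter will be the
input students of a negation gadget. Give $v$ the value $1$ if $c_g$ is
in the menu of the whole group, $0$ if it is in the menu of no member,
and $\bot$ otherwise. Let $c_g$ have $m'$ readers in all, and put
$p=m'+2d$. All negation gadgets below have $r=2$.

If $g$ is a NOR gate, join each of its inputs to $c_g$ by a negation
gadget with $p$ output students. Then $c_g$ has $2p$ writers; give it
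threshold $p$. If some input is $1$, then at least $p$ writers enroll
and $c_g$ is closed. If both inputs are $0$, then no writer enrolls and
$c_g$ is open. Thus the gate is satisfied.

If $g$ is a PURIFY gate, let $c_g$ be a wire with $p$ writers. Join the
input of $g$ to a new two-credit wire with $\omega+2d$ writers by one
negation gadget, and join that wire to $c_g$ by another. An input in
$\{0,1\}$ is then copied to both outputs. Moreover, the readers who
have $c_g$ in their menus form a prefix of the list of readers. Hence
the earlier group has value $1$ or the later group has value $0$, and
the gate is satisfied.

By Lemma~\ref{lem:negation}, the instance can be built in polynomial
time and meets the restrictions in the theorem.
\end{proof}

\section{Concluding Remarks}
\label{sec:concluding}

We have shown that in course allocation with time slots and integer
credit values at most $k$, quota changes of order $\sqrt{k}$ are always
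sufficient, and sometimes necessary, for coalition,
unitwise-coalition, first-coalition, and pair stability. For clash-free
instances with credit values one and two, the setting of the
counterexample in~\cite{HP}, the worst-case change is exactly one seat.

Two questions about clash-free instances remain open. First, our lower
bound for them covers first-coalition and pair stability only. For
coalition and unitwise-coalition stability, we know only that the
worst-case change lies between $1$ and $\min\{2k-3,16\sqrt{k}\}$.
Second, the proof of Theorem~\ref{thm:ppad} uses shared slots. It does
not rule out a polynomial-time algorithm that finds a coalition-stable
assignment for a clash-free instance after small quota changes.

\begin{thebibliography}{99}

\bibitem{AL}
Azevedo, E.M., Leshno, J.D.: A supply and demand framework for
two-sided matching markets. Journal of Political Economy \textbf{124}
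(2016)

\bibitem{AS}
Azrieli, Y., Shmaya, E.: Lipschitz games. Mathematics of Operations
Research \textbf{38} (2013)

\bibitem{BF}
Beck, J., Fiala, T.: ``Integer-making'' theorems. Discrete Applied
Mathematics \textbf{3} (1981)

\bibitem{CKK}
Che, Y.-K., Kim, J., Kojima, F.: Stable matching in large economies.
Econometrica \textbf{87} (2019)

\bibitem{C25}
Cs\'{a}ji, G.: Near-feasible solutions to complex stable matching
problems. arXiv:2502.02503 (2025)

\bibitem{C26}
Cs\'{a}ji, G.: Finding integral stable matchings is PPAD-complete:
unimodular hypergraphs, network $b$-matchings, and kernels in perfect
graphs. arXiv:2611.28976 (2026)

\bibitem{DGI}
Dean, B.C., Goemans, M.X., Immorlica, N.: The unsplittable stable
marriage problem. In: Fourth IFIP International Conference on
Theoretical Computer Science (2006)

\bibitem{DFHM}
Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T.:
Pure-Circuit: tight inapproximability for PPAD. Journal of the ACM
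\textbf{71} (2024)

\bibitem{DGS}
Diaconis, P., Graham, R.L., Sturmfels, B.: Primitive partition
identities. In: Combinatorics, Paul Erd\H{o}s is Eighty, vol.~2 (1996)

\bibitem{EW}
Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms
for integer programming using the Steinitz lemma. ACM Transactions on
Algorithms \textbf{16} (2020)

\bibitem{GS}
Gale, D., Shapley, L.S.: College admissions and the stability of
marriage. American Mathematical Monthly \textbf{69} (1962)

\bibitem{GFL}
Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total
variation. arXiv:2609.11189 (2026)

\bibitem{HP}
Hu, Z., Plaxton, C.G.: Hospitals/Residents with inseparable couples:
finding a coalition-stable assignment is NP-hard. arXiv:2607.18634
(2026)

\bibitem{Huang}
Huang, C.: Stable matching: an integer programming approach.
Theoretical Economics \textbf{18} (2023)

\bibitem{KL}
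Karingula, S.R., Lovett, S.: An elementary proof of the Koml\'{o}s
conjecture. arXiv:2609.20979 (2026)

\bibitem{LSV}
Lov\'{a}sz, L., Spencer, J., Vesztergombi, K.: Discrepancy of
set-systems and matrices. European Journal of Combinatorics \textbf{7}
(1986)

\bibitem{MM}
McDermid, E.J., Manlove, D.F.: Keeping partners together: algorithmic
results for the hospitals/residents problem with couples. Journal of
Combinatorial Optimization \textbf{19} (2010)

\bibitem{NV18}
Nguyen, T., Vohra, R.: Near-feasible stable matchings with couples.
American Economic Review \textbf{108} (2018)

\bibitem{NV24}
Nguyen, T., Vohra, R.: (Near-)substitute preferences and equilibria
with indivisibilities. Journal of Political Economy \textbf{132} (2024)

\bibitem{RM}
Rodr\'{i}guez, J., Manlove, D.: Course allocation with credits via
stable matching. In: 18th International Symposium on Algorithmic Game
Theory (2025). Full version: arXiv:2505.21229

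\bibitem{Srinivasan}
Srinivasan, A.: Distributions on level-sets with applications to
approximation algorithms. In: 42nd IEEE Symposium on Foundations of
Computer Science (2001)

\end{thebibliography}

\end{document}
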